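\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}

\title{A Drift-free Proof of Linear Convergence\\ for Federated Minimax Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Sun and Wei that Federated Gradient Descent Ascent with Gradient Tracking (FedGDA-GT) converges linearly on smooth strongly-convex-strongly-concave problems. The original proof bounds the drift of the local iterates and feeds this bound into two further estimates. We need none of the three. The tracking corrections sum to zero, so they can be subtracted from the local iterates without changing the server's output. One recursion then shows that a communication round is a contraction. The resulting stepsize range and rate are slightly better than the original ones, and the faster rate for identical agents follows from the same recursion. Finally, we show that the vanishing of the gradient at the minimax point, on which the original proof also relies, cannot be dropped, and we describe the limit of the algorithm when it fails.
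\end{abstract}

\section{Introduction}

In federated minimax learning, several agents look for a minimax point of the average of their objectives. To save communication, each agent takes $K$ steps of gradient descent ascent (GDA) on its own objective before a server averages the results \cite{Deng21}. With a constant stepsize, this procedure generally has the wrong fixed point. Sun and Wei \cite{SW22} removed the bias by adding a gradient tracking correction to each local step. Their main result \cite[Theorem 1]{SW22} is that the corrected method, FedGDA-GT, converges linearly to the minimax point, however different the agents are.

Their proof measures the progress of a round toward the solution. It expands the squared distance to the solution into a quadratic term and a cross term, and estimates each through the \emph{drift}, that is, the distance from a local iterate to the server's model. A separate induction bounds the drift. The three estimates combine into a quartic polynomial in the stepsize.

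In this work, we compare two runs of a round with each other. Without corrections, a round is plainly a contraction, since it is built from GDA steps, an average and a projection. The corrections have two effects. They translate the local iterates, and these translations cancel exactly at the server. They also move the points where gradients are evaluated, which changes the Lipschitz constant of the round only at second order in the stepsize. The round is therefore still a contraction. The solution enters only at the end, when we observe that it is a fixed point.

\subsection{Related work}

\paragraph{Corrected local updates}
Corrections of this type, and their analysis through a drift bound, appear for minimization in SCAFFOLD \cite{Scaffold} and FedLin \cite{FedLin}. FedHSA \cite{FedHSA} uses the same correction for root finding under Markovian noise. It needs strong monotonicity only of the average operator, whereas our argument, like that of \cite{SW22}, uses it for each agent. A different algorithm, with randomized communication, is analyzed for variational inequalities in \cite{Zhang23}. Very recently, \cite{Tov26} avoided the usual drift bound for SCAFFOLD in convex minimization by comparing objective values. For the theorem considered here, the simplest earlier proof that we know is the original one \cite[Appendix D]{SW22}.

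\paragraph{Rounds as contractions}
Uncorrected local methods are treated as fixed-point iterations in \cite{Mal20}. Closest to our argument is the work of Mangold, Durmus, Dieuleveut and Moulines \cite[Lemma 4.1]{Mangold25}. For strongly convex minimization, they show that a SCAFFOLD round contracts a weighted norm on the joint space of models and control variates. The idea of comparing two runs is found there. To our recollection, their proof also shifts the local iterates by the accumulated control variate, and a related shift occurs in ProxSkip \cite{ProxSkip}. We claim neither idea as ours. These results concern other algorithms and do not cover minimax problems. Our observation is that the correction in FedGDA-GT is a Lipschitz function of the server's model. After the shift, the triangle inequality therefore suffices, with no enlarged state space or weighted norm.

\subsection{Our Contributions}
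The contributions of this paper are: (1) a proof of \cite[Theorem 1]{SW22} by one recursion, with no drift estimate [see Section \ref{sec_main}]; (2) a check that nothing is lost in the stepsize range or the rate, including the rate for identical agents [see Section \ref{sec_rates}]; (3) a counterexample and a replacement statement for minimax points with nonzero gradient [see Section \ref{sec_boundary}]. The proof in (1) occupies Appendices \ref{apx_lemma} and \ref{apx_main} and does not depend on (2) or (3).

\medskip
\noindent\textbf{Notations.} The norm $\Vert\cdot\Vert$ is Euclidean. We write $z=(x,y)$ and $\cZ=\cX\times\cY$, and $\Proj=(\Proj_{\cX},\Proj_{\cY})$ is the projection onto $\cZ$. Besides Banach's fixed-point theorem, we use two textbook facts about a nonempty closed convex set $\cZ$. The map $\Proj$ is $1$-Lipschitz, and a point $\hat z\in\cZ$ equals $\Proj(u)$ if and only if $\langle u-\hat z,z-\hat z\rangle\le0$ for all $z\in\cZ$.

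\section{Problem Setup}

Agents $i=1,\dots,m$ hold differentiable functions $f_i:\mathbb{R}^p\times\mathbb{R}^q\to\mathbb{R}$ and wish to solve
\[
    \min_{x\in\cX}\max_{y\in\cY}\ f(x,y),\qquad f=\frac1m\sum_{i=1}^m f_i .
\]

\begin{definition}\label{def_minimax}
A minimax point is a point $(x^*,y^*)\in\cZ$ such that $f(x^*,y)\le f(x^*,y^*)\le\max_{y'\in\cY}f(x,y')$ for all $(x,y)\in\cZ$.
\end{definition}

Our assumptions are those of \cite{SW22}, except that we need neither second derivatives nor bounded feasible sets.

\begin{assumption}\label{assp_sc}
For some $\mu>0$, every $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$ on $\mathbb{R}^p\times\mathbb{R}^q$.
\end{assumption}

\begin{assumption}\label{assp_smooth}
For some $L>0$, every $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^p\times\mathbb{R}^q$.
\end{assumption}

\begin{assumption}\label{assp_sets}
The sets $\cX$ and $\cY$ are nonempty, closed and convex.
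\end{assumption}

Put $\kappa=L/\mu$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1m\sum_iF_i$. The operators $F_i$ and $F$ are $L$-Lipschitz. The following standard lemma identifies the solution. For completeness, it is proved in Appendix \ref{apx_point}.

\begin{lemma}\label{lmm_point}
Under Assumptions \ref{assp_sc}--\ref{assp_sets}, there is exactly one minimax point $z^*=(x^*,y^*)$. For each $\alpha>0$, it is the only solution of $z=\Proj(z-\alpha F(z))$.
\end{lemma}

Sun and Wei identify the minimax point in their theorem with the zero of the gradient \cite[Lemma 2]{SW22}, and each of their three estimates uses
\begin{equation}\label{eq_stationary}
    F(z^*)=0 .
\end{equation}
By Lemma \ref{lmm_point}, this holds exactly when $\cZ$ contains the unconstrained minimax point of $f$, and in particular whenever $z^*$ is interior to $\cZ$. Assumption 3 of \cite{SW22} asks that a minimax point of $f$ lie in $\cZ$, and we read it in this sense. If it only meant that the constrained problem has a solution, the theorem would be false, as Section \ref{sec_boundary} shows. We therefore state \eqref{eq_stationary} explicitly where it is used.

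\section{FedGDA-GT: A contraction in every round}

\subsection{The round operator and convergence guarantees}\label{sec_main}

Algorithm \ref{alg} recalls the method, with $K\ge1$ local steps and stepsize $\eta>0$. We write the correction of agent $i$ as
\[
    c_i(z)=F_i(z)-F(z).
\]

\begin{algorithm}[ht]
\caption{FedGDA-GT \cite{SW22}, in operator form}\label{alg}
\begin{algorithmic}[1]
    \Require $z^0\in\mathbb{R}^{p+q}$
    \For{$t=0,1,\dots$}
        \State The server sends $z^t$, collects the vectors $F_i(z^t)$ and returns their mean $F(z^t)$
        \State Each agent $i$ starts from $z_{i,0}=z^t$
        \For{$k=0,\dots,K-1$}
            \State $z_{i,k+1}=z_{i,k}-\eta F_i(z_{i,k})+\eta c_i(z^t)$
        \EndFor
        \State The server sets $z^{t+1}=\Proj\big(\frac1m\sum_{i=1}^m z_{i,K}\big)$
    \EndFor
\end{algorithmic}
\end{algorithm}

Let $\cT$ denote the map $z^t\mapsto z^{t+1}$, and define
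\[
    \lambda=\sqrt{1-2\eta\mu+\eta^2L^2},\qquad
    \theta(\eta)=\lambda^K+K(K-1)\eta^2L^2 .
\]
Here $\lambda$ is the usual contraction factor of one GDA step. We can now state the main result, whose last assertion is \cite[Theorem 1]{SW22}.

\begin{theorem}\label{thm_main}
Let Assumptions \ref{assp_sc}--\ref{assp_sets} hold. There is $\eta_0>0$, depending only on $\mu$, $L$ and $K$, such that for every $\eta\in(0,\eta_0)$ we have $\theta(\eta)\in(0,1)$ and
\begin{equation}\label{eq_contraction}
    \Vert\cT(z)-\cT(z')\Vert\le\theta(\eta)\Vert z-z'\Vert,\qquad\forall z,z'\in\mathbb{R}^{p+q}.
\end{equation}
Under \eqref{eq_stationary}, the iterates of Algorithm \ref{alg} consequently satisfy, with $\rho(\eta)=\theta(\eta)^2$ and for all $t\ge0$,
\begin{equation}\label{eq_rate}
    \Vert x^t-x^*\Vert^2+\Vert y^t-y^*\Vert^2\le\rho(\eta)^t\left(\Vert x^0-x^*\Vert^2+\Vert y^0-y^*\Vert^2\right).
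\end{equation}
\end{theorem}

The proof, given in Appendix \ref{apx_main}, follows the variables $w_{i,k}=z_{i,k}-k\eta c_i(z^t)$. They have the same average as the local iterates. They perform plain GDA on $f_i$, except that the gradient is evaluated at a point displaced by $k\eta c_i(z^t)$. The two terms of $\theta(\eta)$ are the contraction from $K$ GDA steps and the total cost of these displacements.

The only estimate that we share with the original proof is the classical bound for one GDA step, which we reprove. In \cite{SW22}, that bound drives the induction for the drift, after which the quadratic term and the cross term remain to be estimated. Here it drives an induction whose conclusion is already the contraction.

\subsection{Explicit stepsizes and rates}\label{sec_rates}

Although \cite[Theorem 1]{SW22} leaves $\eta_0$ and $\rho$ unspecified, its proof gives explicit values. The next proposition allows a comparison.

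\begin{proposition}\label{prop_rates}
In Theorem \ref{thm_main} one may take $\eta_0=2\mu/(3KL^2)$. For $\eta\in(0,\eta_0)$ and $\gamma=K\eta$,
\[
    \theta(\eta)\le1-\gamma\mu+\tfrac32\gamma^2L^2<1,\qquad
    \rho(\eta)\le1-2\gamma\mu+4\gamma^2L^2 .
\]
If all the $f_i$ are equal, then \eqref{eq_contraction} holds with $\lambda^K$ in place of $\theta(\eta)$ for every $\eta\in(0,2\mu/L^2)$.
\end{proposition}

The factor obtained in \cite[Appendix D.3]{SW22} is $1-2\gamma\mu+4\gamma^2L^2+2\gamma^4L^4$, which is below one only if $\eta<\mu/(2KL^2)$. Thus we cover every stepsize covered there, with a smaller factor. The choice $\eta=\mu/(3KL^2)$ gives $\theta\le1-1/(6\kappa^2)$, so the number of rounds has the same order $\mathcal{O}(\kappa^2\log(1/\epsilon))$. For identical agents and $\eta=\mu/L^2$, the squared distance contracts by $(1-\kappa^{-2})^K$ per round, which is the rate proved separately in \cite[Proposition 2]{SW22}.

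\section{Minimax points on the boundary}\label{sec_boundary}

In this section, we allow $F(z^*)\ne0$, which can happen when $z^*$ lies on the boundary of $\cZ$. Since \eqref{eq_contraction} does not involve $z^*$, the algorithm still converges linearly. Its limit, however, may be biased.

\begin{proposition}\label{prop_boundary}
(a) Let Assumptions \ref{assp_sc}--\ref{assp_sets} hold and let $0<\eta\le\mu/(3KL^2)$. Then $\cT$ has a unique fixed point $z_\eta$, and
\[
    \Vert z^t-z_\eta\Vert\le\theta(\eta)^t\Vert z^0-z_\eta\Vert,\qquad
    \Vert z_\eta-z^*\Vert\le(K-1)\eta\kappa\Vert F(z^*)\Vert .
\]
(b) There is a quadratic instance satisfying Assumptions \ref{assp_sc}--\ref{assp_sets}, with $\cX$ and $\cY$ compact, such that for every $K\ge2$ and all sufficiently small $\eta>0$, no trajectory of Algorithm \ref{alg} converges to $z^*$.
\end{proposition}

Part (b) shows that no proof of \eqref{eq_rate} can omit condition \eqref{eq_stationary}. In the same instance with $K=2$, the bias equals $\eta$, so the order in $\eta$ in part (a) is sharp.

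\section{Conclusion}

We have reproved the linear convergence of FedGDA-GT by separating two properties of the tracking corrections. They are Lipschitz and sum to zero, so a round remains a contraction. They cancel the local gradients at a stationary point of $f$, so such a point is fixed if it is feasible. Neither step requires a bound on how far the agents move during a round.

\appendix

\section{Convergence analysis by contraction}

\subsection{Technical Lemma}\label{apx_lemma}

We need only the classical estimate for a GDA step, written with a displaced gradient.

\begin{lemma}\label{lmm_step}
Under Assumptions \ref{assp_sc} and \ref{assp_smooth}, for all $\eta>0$ and $w,w',a,a'\in\mathbb{R}^{p+q}$,
\[
    \big\Vert[w-\eta F_i(w+a)]-[w'-\eta F_i(w'+a')]\big\Vert\le\lambda\Vert w-w'\Vert+\eta L\Vert a-a'\Vert .
\]
\end{lemma}

\begin{proof}
For $z=(x,y)$ and $z'=(x',y')$, strong convexity in $x$ and strong concavity in $y$ give
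\begin{equation}\label{eq_gap}
    f_i(x',y)-f_i(x,y')\ge\langle F_i(z),z'-z\rangle+\tfrac\mu2\Vert z'-z\Vert^2 .
\end{equation}
Adding the same inequality with $z$ and $z'$ exchanged yields $\langle F_i(z)-F_i(z'),z-z'\rangle\ge\mu\Vert z-z'\Vert^2$. In particular $\mu\le L$. Hence $g=F_i(w+a)-F_i(w'+a)$ satisfies
\[
    \Vert w-w'-\eta g\Vert^2=\Vert w-w'\Vert^2-2\eta\langle g,w-w'\rangle+\eta^2\Vert g\Vert^2\le\lambda^2\Vert w-w'\Vert^2 .
\]
Replacing $F_i(w'+a)$ by $F_i(w'+a')$ changes $w-w'-\eta g$ by at most $\eta L\Vert a-a'\Vert$ in norm.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}\label{apx_main}

Let $0<\eta<2\mu/L^2$, so that $\lambda<1$. Run a round from $z$ and put $w_{i,k}=z_{i,k}-k\eta c_i(z)$. Since $\sum_ic_i(z)=0$, the round reads
\[
    w_{i,0}=z,\qquad
    w_{i,k+1}=w_{i,k}-\eta F_i\big(w_{i,k}+k\eta c_i(z)\big),\qquad
    \cT(z)=\Proj\Big(\frac1m\sum_{i=1}^m w_{i,K}\Big).
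\]
Define $w'_{i,k}$ likewise from $z'$. As $c_i$ is $2L$-Lipschitz, Lemma \ref{lmm_step} gives
\begin{equation}\label{eq_recursion}
    \Vert w_{i,k+1}-w'_{i,k+1}\Vert\le\lambda\Vert w_{i,k}-w'_{i,k}\Vert+2k\eta^2L^2\Vert z-z'\Vert .
\end{equation}
Because $\lambda<1$ and $\sum_{k=0}^{K-1}2k=K(K-1)$, it follows that $\Vert w_{i,K}-w'_{i,K}\Vert\le\theta(\eta)\Vert z-z'\Vert$. Averaging and projecting preserve this bound, which proves \eqref{eq_contraction}. Since $\theta(0)=1$ and $\theta'(0)=-K\mu<0$, we have $\theta(\eta)\in(0,1)$ for all sufficiently small $\eta>0$.

If $F(z^*)=0$, then $c_i(z^*)=F_i(z^*)$, so no agent moves in a round started at $z^*\in\cZ$. Hence $\cT(z^*)=z^*$, and iterating \eqref{eq_contraction} with $z'=z^*$ gives \eqref{eq_rate}. \qed

\subsection{Proof of Proposition \ref{prop_rates}}

Let $0<\eta<2\mu/(3KL^2)$ and $b=\eta\mu-\eta^2L^2/2$. Then $0<b<\eta L<1$ and $\lambda=\sqrt{1-2b}\le1-b$. Therefore
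\[
    \lambda^K\le1-Kb+\binom K2b^2
    \le1-\gamma\mu+\frac{K+K(K-1)}2\,\eta^2L^2
    =1-\gamma\mu+\tfrac12\gamma^2L^2 .
\]
So $\theta\le1-d$, where $d=\gamma\mu-\frac32\gamma^2L^2\in(0,\gamma L)$. Also $\theta>0$, since $\lambda\ge1-\eta\mu>0$. Squaring gives $\rho\le1-2d+\gamma^2L^2=1-2\gamma\mu+4\gamma^2L^2$. If the $f_i$ are equal, then $c_i=0$ and the last term of \eqref{eq_recursion} is absent. \qed

\section{Analysis of constrained minimax points}

\subsection{Proof of Lemma \ref{lmm_point}}\label{apx_point}

For $\alpha>0$, the equation $\hat z=\Proj(\hat z-\alpha F(\hat z))$ says that $\hat z\in\cZ$ and $\langle F(\hat z),z-\hat z\rangle\ge0$ for all $z\in\cZ$. This condition does not depend on $\alpha$. For $\alpha=\mu/L^2$, the map $z\mapsto\Proj(z-\alpha F(z))$ is a contraction, by Lemma \ref{lmm_step} with $a=a'=0$ and averaging over $i$. The equation thus has a unique solution $\hat z=(\hat x,\hat y)$. Averaging \eqref{eq_gap} at $\hat z$ gives
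\begin{equation}\label{eq_saddle}
    f(x,\hat y)-f(\hat x,y)\ge\tfrac\mu2\Vert(x,y)-\hat z\Vert^2,\qquad\forall(x,y)\in\cZ .
\end{equation}
In particular $f(\hat x,y)\le f(\hat x,\hat y)\le f(x,\hat y)$, so $\hat z$ is a minimax point.

Conversely, any minimax point $(x^*,y^*)$ satisfies
\[
    f(x^*,\hat y)\le f(x^*,y^*)\le\max_{y\in\cY}f(\hat x,y)=f(\hat x,\hat y).
\]
Then \eqref{eq_saddle} at $(x^*,\hat y)$ forces $x^*=\hat x$. The first inequality becomes $f(\hat x,\hat y)\le f(\hat x,y^*)$, and \eqref{eq_saddle} at $(\hat x,y^*)$ forces $y^*=\hat y$. \qed

\subsection{Proof of Proposition \ref{prop_boundary}}

(a) Proposition \ref{prop_rates} gives $1-\theta\ge K\eta\mu/2$. Banach's theorem provides $z_\eta$ and the first inequality.

Now run a round from $z^*$. The first local step has length $\eta\Vert F(z^*)\Vert$. Later steps are no longer, because the local update map is $1$-Lipschitz by Lemma \ref{lmm_step}. Hence $\Vert z_{i,k}-z^*\Vert\le k\eta\Vert F(z^*)\Vert$, and
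\[
    \big\Vert z_{i,K}-\big(z^*-K\eta F(z^*)\big)\big\Vert
    =\eta\Big\Vert\sum_{k=0}^{K-1}\big(F_i(z_{i,k})-F_i(z^*)\big)\Big\Vert
    \le\binom K2\eta^2L\Vert F(z^*)\Vert .
\]
By Lemma \ref{lmm_point}, $z^*=\Proj(z^*-K\eta F(z^*))$, so the right side also bounds $\Vert\cT(z^*)-z^*\Vert$. Finally, \eqref{eq_contraction} gives $(1-\theta)\Vert z_\eta-z^*\Vert\le\Vert\cT(z^*)-z^*\Vert$, and the second inequality follows.

\medskip
(b) Take $\cX=[1,2]$, $\cY=[0,2]$ and $f_i(x,y)=\frac12x^2+xy-\frac12y^2$ for all $i$. Then $\mu=1$, $L=\sqrt2$, $c_i=0$, and
\[
    F(z)=Az,\qquad A=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad
    \cT(z)=\Proj\big((I-\eta A)^Kz\big).
\]
Since $F(1,1)=(2,0)$, Lemma \ref{lmm_point} shows that $z^*=(1,1)$. As $A^2z^*=(2,-2)$, the second coordinate of $(I-\eta A)^Kz^*$ is $1-K(K-1)\eta^2+\mathcal{O}(\eta^3)$. For fixed $K\ge2$ and small $\eta>0$, this number lies in $(0,1)$ and the projection leaves it unchanged. Thus $\cT(z^*)\ne z^*$. Because $\cT$ is continuous, no trajectory converges to $z^*$.

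For $K=2$ and $0<\eta<1$, the matrix $(I-\eta A)^2$ sends $(1,1-\eta)$ to $(1-2\eta-2\eta(1-\eta)^2,\,1-\eta)$, which projects back to $(1,1-\eta)$. So for the stepsizes of part (a), $z_\eta=(1,1-\eta)$ and the bias is exactly $\eta$. \qed

\end{document}
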